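# Feedback Can Cost Exponential Robustness – The Exact Depth Exponent of Layered Basis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered Basis Pursuit (L-BP) adds feedback loops to Layered Thresholding (L-THR), the forward pass of a convolutional network. On the strength of its stability guarantees, it is regarded as the more robust of the two. We ask how much robustness the feedback can destroy. We construct multi-layer convolutional sparse models on which L-THR is an optimally robust classifier, while L-BP fails under perturbations that are exponentially small in the depth. The failure holds for every choice of Lagrange multipliers and every classifier on top, and one feedback iteration suffices to cause it. We also find the exact worst-case rate. For coherence $\mu$, local sparsity $k$ and filters of side $n$ in $d$ dimensions, optimally tuned L-BP loses a factor $e^{(1+o(1))\lambda_*}$ per layer as $\mu k\to0$ and $k\to\infty$, where

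$$\lambda_*=\Big[\varphi^{-5}\,\big((d/2)!\big)^2\Big(\frac{n-1}{2n-1}\Big)^d\mu k\Big]^{1/(d+2)}$$

and $\varphi$ is the golden ratio.

## 1 Introduction

Sparse modeling gives a setting in which the adversarial robustness of deep architectures can be compared. Under the multi-layer convolutional sparse coding (ML-CSC) model, the forward pass is a cascade of thresholding pursuits [2]. Replacing each of them by Basis Pursuit (BP) gives a network with the same filters and a feedback loop in every layer.

Romano, Aberdam, Sulam and Elad [1] proved classification guarantees for both networks. Their conditions for L-BP are milder, and they concluded that it is the more robust architecture. Later work adopted this ranking [4, 5]. It rests, however, on two sufficient conditions, and both deteriorate with depth. The L-BP bound loses a factor $7.5\sqrt{s}$ per layer, where $s$ counts the non-zeros in a patch. Szeghy et al. [4] lowered the single-layer constant from $7.5$ to $6$.

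This leaves a basic question. *Suppose the forward pass is already robust. How much can be lost by switching the feedback on, if the multipliers and the classifier may be retuned?*

We show that the loss can be exponential in the depth, and we determine the worst-case exponent of L-BP. It has order $(\mu k)^{1/2}$ for fully connected networks, $(\mu k)^{1/3}$ for one-dimensional signals and $(\mu k)^{1/4}$ for images. The matching upper bound is a new guarantee for unmodified L-BP, whose per-layer factor tends to $1$ as $\mu k\to0$.

Earlier responses to error accumulation change the algorithm. They project onto the whole model [6], couple all layers in one pursuit [5], or study $\ell_0$-constrained decoders and networks built to approximate them [7]. We know of no earlier lower bound on the depth dependence of L-BP itself. As in [1], the dictionaries are given and only inference is analyzed.

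Section 2 sets up the problem. Section 3 treats one layer, and Section 4 gives the bounds for deep networks. Section 5 discusses their scope. The proofs are in the appendices.

## 2 Background and problem setup

### 2.1 Convolutional sparse coding

Fix $d\ge0$ and $n\ge2$, and write $r=n-1$. Every vector, including the input, is indexed by a position in $\mathbb Z_N^d$ and one of finitely many channels, with $N\ge2n-1$. For $d=0$ there is one position, which is the fully connected case.

A convolutional dictionary $D$ consists of all shifts of finitely many unit-norm filters. An atom at position $p$ is supported on the positions $p+\{0,\dots,r\}^d$. The coherence $\mu(D)$ is the largest absolute inner product of two distinct atoms.

A *patch* is a cube of positions of side $n$, and a *stripe* is a cube of side $2n-1$. Following [3], $\|E\|_{2,\infty}$ is the largest $\ell_2$ norm of $E$ on a patch, and $\|\Gamma\|_{0,\infty}$ is the largest number of non-zeros of $\Gamma$ in a stripe.

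### 2.2 Multi-layer CSC and its pursuits

**Definition 1.** A *$(\mu,k)$-model of depth $K$* consists of convolutional dictionaries $D_1,\dots,D_K$ of coherence at most $\mu$, where $\mu>0$, a set of signals $X$ with labels $y=\pm1$, and a linear classifier $(w,\omega)$. Each signal satisfies
$$X=\Gamma_0,\qquad \Gamma_{i-1}=D_i\Gamma_i,\qquad \|\Gamma_i\|_{0,\infty}\le k\quad(1\le i\le K).$$
The *normalized margin*, which is assumed positive, is
$$\bar{\mathcal O}=\frac{\inf y\,(w^T\Gamma_K+\omega)}{\|w\|_2\max\sqrt{\|\Gamma_K\|_0}},$$
where the infimum and the maximum run over the signals.

**Definition 2.** Let $\hat\Gamma_0=X+E$. The *L-THR* computes $\hat\Gamma_i=(D_i^T\hat\Gamma_{i-1}-\beta_i)_+$. The *L-BP* with multipliers $\xi_i\ge0$ computes
$$\hat\Gamma_i\in\arg\min_Z\ \xi_i\|Z\|_1+\tfrac12\|D_iZ-\hat\Gamma_{i-1}\|_2^2 .$$
The *$T$-step L-BP* replaces each minimization by $T$ iterations of
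$$Z\leftarrow\big(Z+D_i^T(\hat\Gamma_{i-1}-D_iZ)-\xi_i\big)_+,$$
starting from $Z=0$. The predicted label is the sign of $w^T\hat\Gamma_K+\omega$.

Thus $T=1$ is L-THR, and $T=2$ uses the feedback once. Our results for L-BP hold for every choice of minimizers. They also hold under the constraint $Z\ge0$ when the true representations are non-negative.

With $\varphi=(1+\sqrt5)/2$, set
$$c_*=\max_{0\le u\le1}\frac{u^2(1-u)}{1+u}=\varphi^{-5},\qquad \kappa=k\Big(\frac r{2r+1}\Big)^d,\qquad g_d=\int_0^\infty t^{d/2}e^{-t}\,dt .$$
The maximum is attained at $u=1/\varphi$, the positive root of $u^2+u=1$. The exponent in the abstract is
$$\lambda_*=(c_*\,g_d^2\,\mu\kappa)^{1/(d+2)}. \tag{1}$$

## 3 First steps: a single layer

The analyses in [1–4] take the multiplier larger than the noise level, so that no wrong atom is selected. This shrinks each true coefficient by more than the noise level. We take a multiplier smaller by a factor of order $\sqrt\mu$, and allow wrong atoms.

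For an integer $t\ge1$, a *$t$-cube* is a cube $U\subset\mathbb Z^d$ with $tr$ points per side. The atoms positioned in $U$ are supported in the $(t+1)$-cube $U^+=U+\{0,\dots,r\}^d$. Extend vectors periodically to $\mathbb Z^d$. For a parameter $q\in(0,1)$, define
$$\|v\|_{[U]}^2=\sum_a\psi_U(a)\,v_a^2,\qquad \psi_U(a)=q^{\lceil \operatorname{dist}(a,U)/r\rceil},$$
where $\operatorname{dist}$ is the $\ell_\infty$ distance from the position of $a$ to $U$.

**Theorem 3 (Local Energy Bound for BP).** Fix $d$ and $\nu\in(1,2]$. There are $q\in(0,1)$, an integer $L\ge3$, and $t_0,\theta_0>0$, depending only on $d$ and $\nu$, with the following property. Suppose that $Y=D\Gamma+E$, where $\mu(D)\le\mu$, $\|\Gamma\|_{0,\infty}\le k$ and $\mu k\le\theta_0$. Assume that for some $A>0$,

a) $\|E\|_{[U]}\le A$ for every $(L+1)$-cube $U$; and

b) the multiplier is $\xi=\nu\sqrt{c_*\mu}\,A$.

Then the error $h=\hat\Gamma-\Gamma$ of any BP solution satisfies, on every $t$-cube $U$,
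$$\|h\|_{[U]}^2\le\|E\|_{[U^+]}^2+2\nu\,\xi\sqrt\kappa\,(t+t_0)^{d/2}\,\|h\|_{[U]}. \tag{2}$$

The noise term has coefficient exactly $1$, and the cube grows only by the reach of one filter. These two properties let us iterate the bound. The last term is the shrinkage bias on the true support. In contrast to the single-layer certificate of Sulam, Muthukumar and Arora [8], no encoder gap is assumed.

## 4 Robustness bounds for deep pursuit

### 4.1 What L-BP always achieves

**Theorem 4 (Stable Classification by Retuned L-BP).** Fix $d$ and $\eta\in(0,1)$, and let $\mu k$ be sufficiently small in terms of $d$ and $\eta$. Suppose that $X$ belongs to a $(\mu,k)$-model of depth $K$ and that $\|E\|_{2,\infty}\le\epsilon$, with $\epsilon>0$. Put $\nu=(1+\eta)^{1/4}$ and
$$\epsilon_i=2g_d\,\lambda_*^{-d/2}\,e^{(1+\eta)\lambda_* i}\,\epsilon .$$
Assume that

a) $\xi_i=\nu\sqrt{c_*\mu}\,\epsilon_i$ for $i<K$, and $\xi_K=4\epsilon_{K-1}$; and

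b) $\bar{\mathcal O}>7.5\,\epsilon_{K-1}$.

Then $\|\hat\Gamma_i-\Gamma_i\|_{2,\infty}\le\epsilon_i$ for all $i<K$, and L-BP assigns $X+E$ the correct label.

This replaces the per-layer factor $7.5\sqrt s$ of [1] by $e^{(1+\eta)\lambda_*}$. The bound does not depend on the signal size, the number of channels, or the ratio between the largest and smallest coefficients.

### 4.2 What feedback can destroy

**Theorem 5 (Exponential Separation of L-THR from L-BP).** Fix $d$ and $\eta\in(0,1)$. Let $k$ be sufficiently large and $\mu k$ sufficiently small, in terms of $d$ and $\eta$. For every $n$ and every sufficiently large $K$, there is a $(\mu,k)$-model of depth $K$ with the following properties.

a) The representations are non-negative, $\bar{\mathcal O}\ge1/3$, and every $D_i$ has full column rank with singular values in $[0.6,\sqrt{1+\mu}]$.

b) L-THR with zero thresholds recovers all clean representations exactly, and classifies correctly whenever $\|E\|_\infty<1/2$. No classifier is correct for all $\|E\|_2\le1/2$.

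c) For every $\xi_1,\dots,\xi_K\ge0$, there are signals $X^+,X^-$ of opposite labels and perturbations with
$$\|E^\pm\|_2\le e^{-(1-\eta)\lambda_*K}$$
such that L-BP returns the same $\hat\Gamma_K$ on $X^++E^+$ and on $X^-+E^-$.

Since the two feature vectors coincide, no retraining of the classifier can help, even with a nonlinear classifier. The attack is small in the global norm, and hence also in $\|\cdot\|_{2,\infty}$. For global noise, the ideal $\ell_{0,\infty}$-constrained decoder loses only $(1-(2k-1)\mu)^{-1/2}=e^{O(\mu k)}$ per layer [2]. Thus L-BP has a strictly worse order in $\mu k$, in every dimension.

Implementations unfold only a few iterations. This does not remove the effect.

**Theorem 6 (One Feedback Iteration Suffices).** Theorem 5 also holds for the $T$-step L-BP, with one model serving all $T\ge2$, if $c_*$ is replaced by $1/80$ in (1).

### 4.3 The exact exponent

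Call $\epsilon$ *tolerable* for a model if, for some multipliers and some function of $\hat\Gamma_K$, L-BP classifies every signal correctly under all $\|E\|_{2,\infty}\le\epsilon$. Let $\mathcal R$ be the supremum of the tolerable values. Let $\mathcal R_K$ be the infimum of $\mathcal R/\bar{\mathcal O}$ over all $(\mu,k)$-models of depth $K$, with $d$ and $n$ fixed. For large $K$, Theorems 4 and 5 give
$$\frac{\lambda_*^{d/2}}{15g_d}\,e^{-(1+\eta)\lambda_*K}\le\mathcal R_K\le3e^{-(1-\eta)\lambda_*K}.$$

**Corollary 7 (Depth Exponent of L-BP).** As $\mu k\to0$ and $k\to\infty$, uniformly in $n$, both the lower and the upper limit of $K^{-1}\ln(1/\mathcal R_K)$ as $K\to\infty$ equal $(1+o(1))\lambda_*$.

The formula has an informal explanation. Feedback lets a group of about $1/\mu$ weakly anticorrelated atoms amplify an error by a constant factor. To prevent this for an error of size $A$, the multiplier must be at least $\sqrt{c_*\mu}\,A$. The same multiplier, however, shifts every true coefficient. After $t$ more layers, the receptive field of one position contains about $\kappa t^d$ shifted coefficients, and orthonormal filters can focus their bias onto that position. Multipliers that grow like $e^{\lambda i}$ must therefore satisfy
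$$1\gtrsim\sqrt{c_*\mu}\,\sum_{t}e^{-\lambda t}\sqrt{\kappa t^d}\approx(\lambda_*/\lambda)^{1+d/2}.$$

For a single Lasso with random noise, a related conflict between noise suppression and bias was studied by Bellec [11]. Gram matrices with constant negative off-diagonal entries are standard extremal examples for coherence conditions; see [10]. The new ingredient here is the focusing of bias across space and depth.

## 5 Conclusions

The guarantees in [1] do not imply that L-BP is at least as robust as the forward pass. Even with incoherent and well-conditioned dictionaries, feedback can turn an optimally robust network into an exponentially fragile one. The worst possible rate is $\lambda_*$, and multipliers of order $\sqrt\mu$ times the current error level attain it on every model.

These are worst-case results, and they do not conflict with the experiments in [1]. The hard models have multi-channel inputs and contain atoms that the clean signals never use. The lower bound concerns one multiplier per layer, fixed before the input is seen, as in the definition of L-BP. It leaves open the rate for filter-dependent or input-dependent multipliers. The exact rate when $\mu k$ is not small is also open.

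## Appendix A. Proof of Theorem 3: local energy bound for BP

We localize the optimality conditions with exponential weights, a device familiar from Combes–Thomas estimates [12]. We work on $\mathbb Z^d$. Since $N\ge2n-1$, periodic extension preserves the coherence bound, the local sparsity and the optimality conditions.

**Notation.** Rescale so that $A=1$. Put $c=\nu^2c_*<1/2$, so that $\xi^2=c\mu$. Let $S$ be the support of $\Gamma$, let $d_a$ denote the atoms, and let $R=E-Dh$. Write $x_a=\xi|h_a|$ and $x(V)=\sum_{a\in V}x_a$. A set of positions also stands for the indices located there, and $\|\cdot\|_V$ is the unweighted $\ell_2$ norm on $V$.

Write $a\sim b$ if $a\ne b$ and their positions are within distance $r$. All other pairs of distinct atoms are orthogonal. Sums over $a\sim b$ run over ordered pairs.

Let $U_j$ be the $jr$-neighborhood of $U$. Then $\psi_U=(1-q)\sum_{j\ge0}q^j\mathbf 1_{U_j}$. *Averaging* an inequality over $V=U_j$ always refers to these weights. Put
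$$M_U=\sum_a\psi_U(a)x_a=M_U^{\rm on}+M_U^{\rm off},$$
split according to $a\in S$ or $a\notin S$.

A $t$-cube is covered by at most $(r/(2r+1))^d(t+3)^d$ stripes. By Minkowski's inequality, there is $t_0=t_0(q,d)\ge3$ with
$$(1-q)\sum_jq^j(t+3+2j)^d\le(t+t_0)^d\qquad(t\geq 0). \tag{3}$$
In particular, $\sum_{a\in S}\psi_U(a)\le\kappa(t+t_0)^d$ for every $t$-cube $U$.

**Parameters.** For an integer $J\ge2$, put
$$L=J^2+2J,\qquad \zeta=3\sqrt{\theta_0},\qquad \delta=\frac1{cJ}+2\zeta(L+3)^d.$$
Since $c>c_*$, we can choose $J$ large, then $q$ close to $1$, and then $\theta_0\le1$ small, so that
$$2-q\le\nu,\qquad \frac{1-q}c\le\frac18,\qquad 2\zeta(L+t_0)^d\le\frac18,\qquad \zeta\le cq(1-q), \tag{4}$$
$$\Big(c_*+\frac\delta2\Big)\,q^{-2L}\Big(\frac L{J^2-1}\Big)^d\le cq. \tag{5}$$

**Step 1: optimality conditions.** Both variants of BP satisfy $h_a\langle d_a,R\rangle=x_a$ for $a\notin S$, and $h_a\langle d_a,R\rangle\ge-x_a$ for $a\in S$. Expanding $R$ gives
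$$|h_a|\le|\langle d_a,E\rangle|+\xi+\mu\sum_{b\sim a}|h_b|. \tag{6}$$
For a cube $V$, let $v=Dh_V$ and $\bar v=Dh_{V^c}$. Then $v$ is supported in $V^+$ and $E-v=R+\bar v$. Hence
$$x(V)-2x(V\cap S)\le\langle R,v\rangle\le\|E\|_{V^+}\|v\|_2-\|v\|_2^2+\frac1c\sum_{\substack{a\sim b\\ a\in V,\ b\notin V}}x_ax_b. \tag{7}$$

**Step 2: an a priori bound.** Let $M$ be the maximum of $M_U$ over all $L$-cubes. We claim that
$$M\le1,\qquad x(\Sigma\cap S)\le\zeta\ \text{ for every stripe }\Sigma. \tag{8}$$

Suppose first that $M\le1$, and put $\theta=\mu k$. Every stripe lies in an $L$-cube, so $x(\Sigma)\le1$ and $\|E\|_{\Sigma^+}\le1$. A signed sum of at most $k$ atoms has norm at most $\sqrt{k(1+\theta)}$. Summing (6) over $\Sigma\cap S$ and multiplying by $\xi$ therefore gives
$$x(\Sigma\cap S)\le\sqrt{c\theta(1+\theta)}+c\theta+\theta\le\zeta .$$

Now let $U$ be an $L$-cube and average (7) over $V=U_j$. The first two terms on its right sum to at most $\|E\|_{V^+}^2/4$. A pair $a\sim b$ receives the weight $(\psi_U(a)-\psi_U(b))_+\le(1-q)\psi_U(a)$. By (3) and (4),
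$$M_U\le\frac14+2\zeta(L+t_0)^d+\frac{1-q}c\le\frac12 .$$
Thus $M\notin(1/2,1]$.

The same conclusion holds for every BP solution with data $(s\Gamma,sE)$, $0\le s\le1$, and the same $\xi$. The set of pairs ($s$, solution) is compact and has non-empty convex fibers over $[0,1]$, so it is connected. The quantity $M$ is continuous on this set and vanishes at $s=0$. Hence $M\le1/2$ throughout, which proves (8).

**Step 3: the sharp constant.** Let $B$ be a $J^2$-cube, so that $B_J$ is an $L$-cube. We show that
$$x(B\setminus S)^2\le\big(c_*+\delta/2\big)\big(2x(B\setminus S)+\|R\|_{B_J}^2\big). \tag{9}$$

Since $x(B_J)\le1$, some $0\le j<J$ has $x(B_{j+1}\setminus B_j)\le1/J$. Apply (7) with $V=B_j$, and put $u=\|v\|_2$ and $\rho=\|R\|_{B_J}$. The last term in (7) is at most $1/(cJ)$. Also $\langle R,v\rangle\le\rho u$, because $V^+\subset B_J$. Together with (8), this gives
$$x(B\setminus S)\le z_0+\delta,\qquad z_0=\min\{\rho u,\ u(1-u)\}.$$

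Define $Q(z)=z^2/(2z+\rho^2)$ for $z>0$, and $Q(z)=0$ otherwise. This function is non-decreasing and $\frac12$-Lipschitz. If $z_0>0$, then $0<u<1$ and $\rho\ge z_0/u$, so
$$Q(z_0)\le\frac{z_0u^2}{2u^2+z_0}\le\frac{u^2(1-u)}{1+u}\le c_* .$$
In all cases $Q(x(B\setminus S))\le c_*+\delta/2$, which is (9).

**Step 4: the cross terms.** Fix a $t$-cube $U$. Write $\psi=\psi_U$ and $\psi_{ab}=\max\{\psi(a),\psi(b)\}$. Take $B$ containing the origin. Apply (9) to every translate $B+p$, multiply by $\psi(p)$, and sum over $p$. We use three facts:

- Each pair $a\sim b$ lies in at least $((J^2-1)r)^d$ translates of $B$.
- Each position lies in $(Lr)^d$ translates of $B_J$.
- On $B_J+p$, the ratio $\psi/\psi(p)$ lies in $[q^L,q^{-L}]$.

With (5), these give
$$\frac1c\sum_{a\sim b;\ a,b\notin S}\psi_{ab}\,x_ax_b\le q\big(2M_U^{\rm off}+\|R\|_{[U]}^2\big).$$
By (8), the pairs that meet $S$ add at most $2\zeta M_U/(cq)$. By (4),
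$$\frac1c\sum_{a\sim b}\psi_{ab}\,x_ax_b\le2M_U^{\rm off}+q\|R\|_{[U]}^2+2(1-q)M_U^{\rm on}. \tag{10}$$

**Step 5: the energy balance.** For $V=U_j$,
$$\|E\|_{V^+}^2=\big(\|v\|_2^2+2\langle\bar v,v\rangle\big)+2\langle R,v\rangle+\|E-v\|_{V^+}^2 .$$
The bracket is at least $\|h\|_V^2-\frac1c\sum x_ax_b$, where the sum is over pairs $a\sim b$ with at least one member in $V$. The second term is at least $2x(V\setminus S)-2x(V\cap S)$. For $j\ge1$, the third is at least $\|R\|_{U_{j-1}}^2$, since $\bar v$ vanishes on $U_{j-1}$. Averaging yields
$$\|E\|_{[U^+]}^2\ge\|h\|_{[U]}^2-\frac1c\sum_{a\sim b}\psi_{ab}\,x_ax_b+2M_U^{\rm off}-2M_U^{\rm on}+q\|R\|_{[U]}^2 .$$
By (10) and $2-q\le\nu$, we obtain $\|h\|_{[U]}^2\le\|E\|_{[U^+]}^2+2\nu M_U^{\rm on}$. Cauchy–Schwarz gives
$$M_U^{\rm on}\le\xi\sqrt\kappa\,(t+t_0)^{d/2}\|h\|_{[U]},$$
and (2) follows. ∎

## Appendix B. Proof of Theorem 4: stable classification by retuned L-BP

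Take $q,L,t_0,\theta_0$ from Theorem 3. Put $\lambda=\nu^4\lambda_*$ and
$$b(t)=\nu^3\sqrt{c_*\mu\kappa}\,(t+t_0)^{d/2},\qquad F(t)=\sum_{j\ge0}e^{-\lambda j}\,b(t+j).$$
Then $e^{-\lambda}F(t+1)=F(t)-b(t)$ and $F(t)\ge b(t)/\lambda$.

As $\lambda\to0$, we have $\lambda^{1+d/2}\sum_je^{-\lambda j}(j+L+t_0)^{d/2}\to g_d$. By (1), $F(L)\to\nu^{-1-2d}<1$ as $\mu k\to0$. We may therefore assume that
$$F(L)\le1,\qquad \lambda\le2(1-1/\nu),\qquad \mu k\le\min\{\theta_0,1/3\}.$$

Let $h_i=\hat\Gamma_i-\Gamma_i$. We prove by induction on $i<K$ that
$$\|h_i\|_{[U]}\le\epsilon_iF(t)\qquad\text{for every $t$-cube $U$ with }t\ge L. \tag{11}$$

A $t$-cube is covered by $t^d$ patches, so (3) gives
$$\|E\|_{[U]}\le\epsilon(t+t_0)^{d/2}\le\epsilon_0b(t)/\lambda\le\epsilon_0F(t).$$
This is the case $i=0$.

Assume (11) for $i-1$. For every $t$-cube $U$ with $t\ge L$,
$$\|h_{i-1}\|_{[U^+]}\le\epsilon_ie^{-\lambda}F(t+1)=\epsilon_i\big(F(t)-b(t)\big).$$
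The case $t=L$ shows that Theorem 3 applies to layer $i$, with noise $h_{i-1}$ and $A=\epsilon_i$. Write $H=\|h_i\|_{[U]}/\epsilon_i$, $F=F(t)$ and $b=b(t)$. Then (2) gives
$$H^2-2bH/\nu\le(F-b)^2.$$
The left side is increasing for $H\ge b$, and $F\ge b$. So $H>F$ would imply $2(1-1/\nu)F<b\le\lambda F$, a contradiction. This proves (11). Every patch lies in an $L$-cube, so $\|h_i\|_{2,\infty}\le\epsilon_i$.

For the last layer we use the usual support argument [3, 9]. Put $\epsilon'=\epsilon_{K-1}$, and minimize first over vectors supported in $S=\operatorname{supp}\Gamma_K$. Inequality (6) gives $\|h_K\|_\infty\le5\epsilon'+\|h_K\|_\infty/3$, so $\|h_K\|_\infty\le7.5\epsilon'$. For $a\notin S$,
$$|\langle d_a,R\rangle|\le\epsilon'+2.5\epsilon'<\xi_K .$$
The restricted minimizer is therefore a global one. All global minimizers have the same residual, so all are supported in $S$ and obey the same bound. Hence
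$$|w^Th_K|\le7.5\,\epsilon'\,\|w\|_2\sqrt{\|\Gamma_K\|_0},$$
which is less than the margin by assumption b). ∎

## Appendix C. Proof of Theorems 5 and 6: exponential separation

### C.1 Reduction to local matrices

It suffices to construct finite matrices $M_1,\dots,M_K$ with unit columns, where the rows of $M_i$ are indexed by the columns of $M_{i-1}$. Each index has a position in $\mathbb Z^d$, and we require
$$M_i(b,a)\ne0\ \Longrightarrow\ \operatorname{pos}(b)-\operatorname{pos}(a)\in\{0,\dots,r\}^d. \tag{12}$$
Indeed, give every index its own channel. Let the filter of $a$ have the entry $M_i(b,a)$ in channel $b$ at offset $\operatorname{pos}(b)-\operatorname{pos}(a)$. The resulting convolutional dictionary is a direct sum of $N^d$ shifted copies of $M_i$. We place the signals, the attacks and $w$ in the unshifted copy, and take $N$ large enough to avoid wrap-around.

### C.2 Building blocks

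Each $M_i$ will consist of blocks of full column rank on disjoint sets of rows. BP then has a unique solution, computed block by block. All the solutions below are non-negative, so the two variants of BP agree.

On a block with orthonormal atoms and non-negative correlations $\mathbf c$, both BP and its $T$-step version return $(\mathbf c-\xi)_+$. Indices have position $0$ unless stated otherwise. The *flat vector* on a set of indices is the unit vector with equal positive entries there.

**Wires.** A wire is an atom equal to a coordinate vector, with the same position as that coordinate. A *spare* coordinate is joined to its own input coordinate by wires. Our signals and attacks vanish on these inputs, so spare coordinates remain zero.

**Collectors.** We define index sets $I_t$ of size $m_t$, with flat vectors $u_t$. Let $I_0=\{0\}$. For $d=0$, take $m_t=k-2$ for $t\ge1$. For $d\ge1$ and $t\geq1$, put
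$$k_0=\lfloor(k-2)^{1/d}\rfloor,\qquad \varrho=\frac{k_0}{2r+1},\qquad v=\lfloor\varrho r\rfloor,\qquad I_t=\{0,\dots,tv-1\}^d,$$
and place $a\in I_t$ at $\lfloor a/\varrho\rfloor$, coordinatewise. A stripe contains at most $k_0^d\le k-2$ points of $I_t$. In every dimension,
$$m_t=(1+o(1))\,\kappa t^d\quad\text{as }k\to\infty,\ \text{uniformly in }n\text{ and }t\ge1. \tag{13}$$

There is a probability distribution $\pi(b,a)$ on $I_{t+1}\times I_t$ that has uniform marginals and is supported on pairs allowed by (12). For $d=0$, take the product distribution. For $d\ge1$, take the law of $(\lfloor(t+1)vz\rfloor,\lfloor tvz\rfloor)$ with $z$ uniform in $[0,1)^d$. The coordinates of $b-a$ then lie in $[0,v]$, and $v/\varrho\le r$.

For each $b\in I_{t+1}$, add $m_t$ spare coordinates at the position of $b$. In the span of these and of the coordinate vector $e_b$, choose orthonormal vectors $f_{b,a}$, $a\in I_t$, with
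$$\sum_a\sqrt{m_{t+1}\pi(b,a)}\,f_{b,a}=e_b .$$
This is possible because the coefficients form a unit vector. The collector block has the atoms
$$d_a=\sum_b\sqrt{m_t\pi(b,a)}\,f_{b,a},\qquad a\in I_t.$$
They are orthonormal, obey (12), and satisfy $m_t^{-1/2}\sum_ad_a=u_{t+1}$. For $z\ge0$, the pursuit therefore acts as
$$z\,u_{t+1}\longmapsto(z-\xi\sqrt{m_t})_+\,u_t. \tag{14}$$

**Amplifiers.** Let $\sigma_0=1/\varphi$ for Theorem 5, and $\sigma_0=\sqrt{2/3}$ for Theorem 6. Put
$$m=\lfloor(1-\sigma_0^2)/\mu\rfloor,\qquad \sigma^2=1+\mu-\mu m\in[\sigma_0^2,\ \sigma_0^2+2\mu].$$
Given a unit vector $u^{\rm in}$ and spare coordinate vectors $f_1,\dots,f_m$ with mean $\bar f$, the atoms are
$$d_a=\frac\sigma{\sqrt m}\,u^{\rm in}+\sqrt{1+\mu}\,(f_a-\bar f).$$
Their Gram matrix has diagonal entries $1$ and off-diagonal entries $-\mu$. Its eigenvalue on the flat vector $u^{\rm out}$ is $\sigma^2$, and its other eigenvalues equal $1+\mu$.

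The input $zu^{\rm in}$, $z\ge0$, has correlations $\sigma zu^{\rm out}$. The optimality conditions give
$$z\,u^{\rm in}\longmapsto G\,\big(z-\xi\sqrt m/\sigma\big)_+\,u^{\rm out} \tag{15}$$
with $G=1/\sigma$ for BP. The unfolded iteration acts on the amplitude $s$ of $u^{\rm out}$ by $s\leftarrow((1-\sigma^2)s+\sigma z-\xi\sqrt m)_+$. So (15) also holds for $T\ge2$ steps, with
$$G=\frac{1-(1-\sigma^2)^T}{\sigma}\ge\sigma(2-\sigma^2).$$
Write $G_0=1/\sigma$ for Theorem 5 and $G_0=\sigma(2-\sigma^2)$ for Theorem 6. In both cases $G\ge G_0>1.08$ when $\mu$ is small.

### C.3 The model

Put $\alpha=\eta/3$ and $K_1=\lfloor(1-\alpha)K\rfloor$. Choose $\gamma\in(0,\pi/4)$ with $\chi:=\cos\gamma-\sin\gamma>1-\alpha$. For each $0\le j\le K_1$, build a separate *branch* as follows.

1. In layer $i$, for $0\le i\le j$, it has a copy of $I_{j-i}$ and a reference coordinate. Successive copies are joined by collectors, and successive references by wires.
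2. In layer $j+1$, it has two orthonormal atoms on the pair ($I_0$, reference): the *carrier* $(\sin\gamma,\cos\gamma)$ and the *exit* $(-\cos\gamma,\sin\gamma)$.
3. The exit feeds a chain of amplifiers in layers $j+2,\dots,K-2$. The carrier is wired to layer $K$.

One further coordinate, $e_{\rm lab}$, is wired from the input to layer $K-2$. Let $\bar u$ be the normalized sum of the final vectors $u^{\rm out}$ of all branches. Layer $K-1$ has the *merge* atoms
$$e_{\rm lab}\qquad\text{and}\qquad-\mu\,e_{\rm lab}+\sqrt{1-\mu^2}\,\bar u .$$
Layer $K$ consists only of wires from the carriers and from the first merge atom. The vector $w$ selects the latter wire, and $\omega=-1/2$.

Let $P=(1+\sqrt{m_K})/\sin\gamma$. For each branch $j$ and each $\ell\in\{0,1\}$, the model contains the signal
$$X^{j,\ell}=P\sin\gamma\;u_j+P\cos\gamma\;e_{\rm ref}+\ell\,e_{\rm lab},\qquad y=2\ell-1,$$
where $u_j$ and $e_{\rm ref}$ belong to the input layer of branch $j$.

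In layer $i\le j$, its representation has the same form with $u_{j-i}$ in place of $u_j$. In later layers, it equals $P$ on the carrier and $\ell$ on the label path. These representations are non-negative, with at most $k$ non-zeros per stripe and at most two in layer $K$. Hence $\bar{\mathcal O}=1/(2\sqrt2)$. The coherence and the singular values are read from the blocks. This proves a).

On a clean signal, $D_i^T\Gamma_{i-1}$ equals $\Gamma_i$ except at the second merge atom, where the value $-\mu\ell$ is removed by the ReLU. Under any perturbation, L-THR with zero thresholds outputs the score $(\ell+E_{\rm lab})_+-1/2$. Finally, $\|X^{j,1}-X^{j,0}\|_2=1$. This proves b).

### C.4 The attack

Fix the multipliers.

**Large multipliers.** Suppose that $\sum_i\xi_i\ge1$, and feed in $X^{0,\ell}$ without noise. The exit coefficient is zero, so the amplifiers and the second merge atom remain zero. The label path outputs $(\ell-\sum_i\xi_i)_+=0$, and the carrier does not depend on $\ell$. The two outputs coincide, which proves c) in this case.

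From now on assume that $\sum_i\xi_i<1$.

**Propagation through a branch.** For $0\le\tau\le1$, perturb $X^{j,\ell}$ by
$$E=\tau\,(-\cos\gamma\;u_j+\sin\gamma\;e_{\rm ref}),\qquad\|E\|_2=\tau .$$
By (14) and the choice of $P$, the two coordinates of the branch in layer $j$ are positive and equal
$$P\sin\gamma-\tau\cos\gamma-\sum_{i\le j}\xi_i\sqrt{m_{j-i}},\qquad P\cos\gamma+\tau\sin\gamma-\sum_{i\le j}\xi_i .$$
Their correlation with the carrier depends on neither $\tau$ nor $\ell$. Their correlation with the exit is $\tau+B_j$, where
$$B_j=\sum_{i\le j}\xi_i\big(\cos\gamma\sqrt{m_{j-i}}-\sin\gamma\big)\ge\chi\sum_{i\le j}\xi_i\sqrt{m_{j-i}} .$$
Iterating (15), the amplitude leaving the last amplifier is
$$z=G^{K-3-j}\,(\tau+B_j-C_j)_+,\qquad C_j=\xi_{j+1}+\frac{\sqrt m}\sigma\sum_{l=2}^{K-2-j}G^{2-l}\,\xi_{j+l}. \tag{16}$$

**Choice of the branch.** Put $\lambda=(1-\alpha)\lambda_*$. We may assume that $\lambda<\alpha\ln G_0$. Define
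$$W=e^\lambda+\frac{\sqrt m}\sigma\sum_{l\ge2}G_0^{2-l}e^{\lambda l}.$$
As $\mu k\to0$,
$$\mu W^2\longrightarrow\frac{1-\sigma_0^2}{\sigma_0^2\,(1-1/G_\infty)^2},$$
where $G_\infty$ is the limit of $G_0$. For Theorem 5, $G_\infty=\varphi$ and this limit is $1/c_*$. For Theorem 6, $G_\infty=\frac43\sqrt{2/3}$ and the limit is less than $76$. In that case, read $c_*$ as $1/80$ in (1) and below.

By (1) and (13), as $\mu k\to0$ and $k\to\infty$,
$$\sqrt\mu\,\sum_{t\ge0}e^{-\lambda t}\sqrt{m_t}\longrightarrow c_*^{-1/2}(1-\alpha)^{-1-d/2}.$$
Since $\chi>1-\alpha$, our hypotheses give a finite $t_1$, independent of $K$ and $T$, with
$$\chi\sum_{t\le t_1}e^{-\lambda t}\sqrt{m_t}\ge W.$$
Exchanging the order of summation now gives
$$\sum_{j=0}^{K_1}e^{-\lambda j}C_j\le W\sum_{i\le K}e^{-\lambda i}\xi_i,\qquad \sum_{j=0}^{K_1}e^{-\lambda j}B_j\ge W\sum_{i\le K_1-t_1}e^{-\lambda i}\xi_i .$$
Subtracting and using $\sum_i\xi_i<1$, we obtain
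$$\sum_{j=0}^{K_1}e^{-\lambda j}(C_j-B_j)\le We^{-\lambda(K_1-t_1)}=:\tau_0 .$$
The weights are positive and sum to at least $1$. So some branch $j$ has $C_j-B_j\le\tau_0$. Fix this branch.

Put $\Lambda=G_0^{K-3-K_1}/(2\sqrt K)$. Since $(1-\alpha)^2>1-\eta$ and $\lambda<\alpha\ln G_0$, for all large $K$ we have
$$3\tau_0\le e^{-(1-\eta)\lambda_*K},\qquad \mu\Lambda\tau_0\ge8. \tag{17}$$

**The collision.** Restrict $\tau$ to $[2\tau_0,3\tau_0]$, and put $z'=z\sqrt{(1-\mu^2)/(K_1+1)}$. By (16) and (17), $z'$ is affine in $\tau$ with slope at least $\Lambda$, and $z'\ge8/\mu$.

Let $\ell'\in[0,1]$ be the value on the label wire in layer $K-2$, and let $\xi=\xi_{K-1}<1$. The merge block has correlations $(\ell',\,z'-\mu\ell')$. Its BP solution has the positive entries
$$Z_1=\ell'+\frac{\mu z'}{1-\mu^2}-\frac\xi{1-\mu},\qquad Z_2=\frac{z'}{1-\mu^2}-\frac\xi{1-\mu}.$$

For the $T$-step version, the first iterate is $((\ell'-\xi)_+,\ z'-\mu\ell'-\xi)$. Each later iterate is given by
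$$(Z_1,Z_2)\leftarrow(\ell'-\xi+\mu Z_2,\ \ z'-\mu\ell'-\xi+\mu Z_1).$$
No clipping occurs, because $Z_1\ge0$ and $Z_2\ge z'-2\ge1/\mu$ throughout.

For BP and for every $T\ge2$, it follows that $Z_1$ is affine in $z'$. Its slope is at least $\mu$ and does not depend on $\ell$. Its intercept has absolute value at most $2/(1-\mu)\le4$.

As functions of $\tau$, the two values of $Z_1$ for $\ell=0$ and $\ell=1$ are thus parallel lines that differ by at most $8$. By (17), each rises by at least $8$ over $[2\tau_0,3\tau_0]$, so their ranges intersect. Choose $\tau^+$ and $\tau^-$ that give the same $Z_1$.

Layer $K$ sees only $Z_1$ and the carriers, and the carriers also agree. The two perturbed signals therefore have the same $\hat\Gamma_K$. Both perturbations have norm at most $3\tau_0\le e^{-(1-\eta)\lambda_*K}$. This proves c) for both theorems. ∎
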